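# A SHORT CONVERGENCE PROOF FOR THE TWO-STEP INERTIAL BREGMAN PROJECTION ALGORITHM FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Zhao proved that their two-step inertial Bregman projection algorithm converges strongly to a solution of a consistent split feasibility problem in real Hilbert spaces. We give one short, self-contained proof that covers both of their stepsize rules under their conditions on the parameters. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. The real-valued function defining the Bregman distance only has to be strongly convex and Gâteaux differentiable.

**Keywords.** Split feasibility problem, Bregman projection, Halpern iteration, two-step inertia, strong convergence, self-adaptive stepsize.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [3] asks for a point of

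$$\Theta=\{x\in C: Ax\in Q\}. \tag{1.1}$$

We assume throughout that this closed convex set is nonempty. The basic method for the SFP is the CQ algorithm of Byrne [2],

$$x_{m+1}=P_C\big(x_m-\sigma_mA^*(I-P_Q)Ax_m\big).$$

In [10], López et al. chose $\sigma_m$ without knowledge of $\|A\|$. In [7], Hao and Zhao replaced $P_C$ by the Bregman projection $\Pi^e_C$ of a strongly convex function $e$ and obtained weak convergence.

In [8], the same authors added two inertial terms and an anchoring step of Halpern type [6],

$$\nabla e(x_{m+1})=\kappa_m\nabla e(x_1)+(1-\kappa_m)\nabla e(w_m), \tag{1.2}$$

where $w_m$ is the result of the projection step. They proved strong convergence to $z=\Pi^e_\Theta(x_1)$, both for stepsizes restricted by $\|A\|$ [8, Theorem 3.3] and for self-adaptive stepsizes [8, Theorem 4.3]. Their proof bounds the iterates, derives separate inequalities for the residuals and for the error, and then treats two cases by Maingé's lemma [11]. It also uses the conjugate of $e$, uniform continuity of $\nabla e$ on bounded sets, the demiclosedness principle and a lemma of Chbani and Riahi [4]. A similar plan is followed in [1] for Halpern's method in Banach spaces.

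Two ways of shortening such proofs are known. Saejung and Yotkaew [13] and He and Yang [9] move the two cases into a lemma on real sequences. Yao et al. [16] and Wang and Xu [14], working with the Hilbert norm, avoid the cases by dividing the residual by $\kappa_m$ and applying Xu's lemma [15]. We borrow this second device. Both routes still begin with a bound on the iterates and estimate the anchoring step by a linear term. Here that term would be $\langle\nabla e(x_1)-\nabla e(z),x_{m+1}-z\rangle$.

In this paper the anchoring step is computed exactly. For the Bregman distance $B_e$, (1.2) gives

$$B_e(z,x_{m+1})=\kappa_m\big[B_e(z,x_1)-B_e(x_{m+1},x_1)\big]+(1-\kappa_m)\big[B_e(z,w_m)-B_e(x_{m+1},w_m)\big]. \tag{1.3}$$

The first bracket is at most a constant, and it is positive only when $x_{m+1}$ lies in a fixed bounded set. This removes the boundedness step. The last term controls $\|x_{m+1}-w_m\|$ directly, so continuity of $\nabla e$ is never needed. What remains is one recursion and one weak limit.

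Identity (1.3) is a standard consequence of the three-point identity of Chen and Teboulle [5]. Comparing distances to the anchor in place of inner products is familiar from Saejung's work in CAT(0) spaces [12]. The contribution of this paper is the combination of these ideas that removes the steps listed above.

Section 2 contains the definitions. Section 3 proves strong convergence under a stepsize condition that includes that of [8, Theorem 3.3]. Section 4 checks that the self-adaptive stepsizes satisfy the same condition.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use three textbook facts: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

**Definition 2.1.** Let $e:H\to\mathbb R$ be Gâteaux differentiable, with gradient $\nabla e:H\to H$. Its *Bregman distance* is

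$$B_e(x,y)=e(x)-e(y)-\langle\nabla e(y),x-y\rangle .$$

For $\alpha>0$, the function $e$ is *$\alpha$-strongly convex* if

$$B_e(x,y)\ge\frac\alpha2\|x-y\|^2,\qquad \forall x,y\in H. \tag{2.1}$$

Expanding the definition gives the three-point identity

$$B_e(z,x)=B_e(z,y)-B_e(x,y)+\langle\nabla e(y)-\nabla e(x),z-x\rangle . \tag{2.2}$$

Let $e$ be $\alpha$-strongly convex. It is the supremum of its affine tangents, so $e$ and $B_e(\cdot,y)$ are weakly lower semicontinuous. For each $\xi\in H$, the function $e-\langle\xi,\cdot\rangle$ is also coercive and strictly convex. It therefore has exactly one minimizer on each nonempty closed convex set $K$. Taking $K=H$ shows that $\nabla e$ is a bijection. Taking $\xi=\nabla e(y)$ justifies the next definition.

**Definition 2.2.** The *Bregman projection* $p=\Pi^e_K(y)$ is the minimizer of $B_e(\cdot,y)$ on $K$.

The first-order condition for this minimizer is

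$$\langle\nabla e(y)-\nabla e(p),v-p\rangle\le0,\qquad\forall v\in K. \tag{2.3}$$

For $e=\frac12\|\cdot\|^2$ we obtain the metric projection $P_K$. In particular, if $z\in\Theta$, $y\in H_1$ and $r=(I-P_Q)Ay$, then (2.3) for $P_Q$ gives

$$\langle A^*r,z-y\rangle=\langle r,Az-P_QAy\rangle-\|r\|^2\le-\|r\|^2. \tag{2.4}$$

## 3. Main Results: TWO-STEP INERTIAL BREGMAN PROJECTION ITERATIVE ALGORITHM

We make the following assumptions.

- (A1) The function $e:H_1\to\mathbb R$ is Gâteaux differentiable and $\alpha$-strongly convex.
- (A2) $A\ne0$.
- (A3) $\Theta\neq\emptyset$.

**Algorithm 3.1** ([8]). Take $\varpi\in(0,1/2]$, points $x_0,x_1,x_2\in H_1$, and sequences $\{\kappa_m\}\subset(0,1)$ and $\{\vartheta_m\}\subset(0,\infty)$ with

$$\kappa_m\to0,\qquad\sum_m\kappa_m=\infty,\qquad\vartheta_m/\kappa_m\to0 .$$

**Iterative step.** For $m\ge2$, put $\Delta_m=\|\nabla e(x_{m-1})-\nabla e(x_m)\|+\|\nabla e(x_{m-2})-\nabla e(x_{m-1})\|$ and choose

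$$0\le\tau_m\le\varpi_m\le\min\{\varpi,\vartheta_m/\Delta_m\}, \tag{3.1}$$

where $\vartheta_m/0=+\infty$. With a stepsize $\sigma_m>0$, compute

$$\begin{cases}
\nabla e(y_m)=\nabla e(x_m)+\varpi_m\big(\nabla e(x_{m-1})-\nabla e(x_m)\big)+\tau_m\big(\nabla e(x_{m-2})-\nabla e(x_{m-1})\big),\\[2pt]
w_m=\Pi^e_C(\nabla e)^{-1}\big(\nabla e(y_m)-\sigma_mA^*r_m\big),\quad\text{where } r_m=(I-P_Q)Ay_m,\\[2pt]
\nabla e(x_{m+1})=\kappa_m\nabla e(x_1)+(1-\kappa_m)\nabla e(w_m).
\end{cases} \tag{3.2}$$

**Remark 3.2.** In [8], the points $x_m,y_m,w_m$ are called $\phi_m,\varphi_m,\psi_m$, and $(\nabla e)^{-1}$ is written $(\nabla e)^*$. That paper also assumes that $e$ is Legendre, uniformly Fréchet differentiable and bounded on bounded sets, that $\sum_m\vartheta_m<\infty$, and that $\tau_m>0$ (which forces $\varpi>0$). We do not use these additional assumptions. From (3.1) we need only

$$\|\nabla e(y_m)-\nabla e(x_m)\|\le\varpi_m\Delta_m\le\vartheta_m. \tag{3.3}$$

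**Theorem 3.3.** *Let (A1)–(A3) hold and let $\{x_m\}$ be generated by Algorithm 3.1. Suppose that $\underline\sigma:=\inf_m\sigma_m>0$ and that, for some $\rho\in(0,2)$,*

$$\sigma_m\|A^*r_m\|^2\le\rho\alpha\|r_m\|^2\quad\text{for all large }m. \tag{3.4}$$

*Then $\{x_m\}$ converges strongly to $z=\Pi^e_\Theta(x_1)$. In particular, this holds whenever*

$$0<\liminf_{m\to\infty}\sigma_m\le\limsup_{m\to\infty}\sigma_m<\frac{2\alpha}{\|A\|^2}.$$

*Proof.* The last assertion follows from the first because $\|A^*r_m\|\le\|A\|\|r_m\|$. Write $B=B_e$, $a_m=B(z,x_m)$ and $\theta=\sqrt{\rho/2}<1$. We consider only indices so large that (3.4) holds and $\kappa_m\le1/2$.

**Step 1: the recursion.** By (3.4) and the arithmetic–geometric mean inequality,

$$\sigma_m\langle A^*r_m,y_m-w_m\rangle\le\sqrt{\rho\alpha\sigma_m}\,\|r_m\|\|w_m-y_m\|\le\theta\Big(\sigma_m\|r_m\|^2+\frac\alpha2\|w_m-y_m\|^2\Big).$$

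Apply (2.2) with $(x,y)=(w_m,y_m)$ and bound its inner product by (2.3). Then split $z-w_m=(z-y_m)+(y_m-w_m)$ and use (2.1), (2.4) and the preceding line:

$$\begin{aligned}
B(z,w_m)&\le B(z,y_m)-B(w_m,y_m)+\sigma_m\langle A^*r_m,z-w_m\rangle\\
&\le B(z,y_m)-(1-\theta)\Big(\sigma_m\|r_m\|^2+\frac\alpha2\|w_m-y_m\|^2\Big).
\end{aligned} \tag{3.5}$$

Next apply (2.2) with $(x,y)=(x_{m+1},x_1)$ and with $(x,y)=(x_{m+1},w_m)$, and average with weights $\kappa_m$ and $1-\kappa_m$. The inner products cancel by the last line of (3.2), which proves (1.3). Inserting (3.5) and (2.1) into (1.3) gives

$$a_{m+1}\le(1-\kappa_m)B(z,y_m)+\kappa_mb_m, \tag{3.6}$$

where $c=\frac12(1-\theta)\min\{\underline\sigma,\alpha/2\}>0$ and

$$b_m=B(z,x_1)-B(x_{m+1},x_1)-\frac{cR_m}{\kappa_m},\qquad R_m=\|r_m\|^2+\|w_m-y_m\|^2+\|x_{m+1}-w_m\|^2 .$$

**Step 2: $\limsup_m b_m\le0$.** Suppose that $b_m\ge\delta>0$ along a subsequence. Along it,

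$$B(x_{m+1},x_1)\le B(z,x_1)-\delta\qquad\text{and}\qquad cR_m\le\kappa_mB(z,x_1)\to0 .$$

By the first inequality and (2.1), these points $x_{m+1}$ are bounded. Along a further subsequence, $x_{m+1}\rightharpoonup p$, and weak lower semicontinuity gives $B(p,x_1)\le B(z,x_1)-\delta$.

Since $R_m\to0$, we also have $w_m\rightharpoonup p$, $y_m\rightharpoonup p$ and $Ay_m-r_m\rightharpoonup Ap$. Now $w_m\in C$ and $Ay_m-r_m=P_QAy_m\in Q$, so $p\in\Theta$. This is impossible, because $z$ minimizes $B(\cdot,x_1)$ on $\Theta$.

**Step 3: conclusion.** Apply (2.2) with $(x,y)=(y_m,x_m)$. By (3.3), (2.1) and the inequality $t\le\frac\alpha2t^2+\frac1{2\alpha}$,

$$B(z,y_m)\le a_m+\vartheta_m\|z-y_m\|\le a_m+\vartheta_mB(z,y_m)+\frac{\vartheta_m}{2\alpha}.$$

For large $m$ we have $\vartheta_m\le\kappa_m/2$, and hence $1-\kappa_m\le(1-\kappa_m/2)(1-\vartheta_m)$. So (3.6) yields

$$a_{m+1}\le\Big(1-\frac{\kappa_m}2\Big)a_m+\kappa_m\Big(b_m+\frac{\vartheta_m}{2\alpha\kappa_m}\Big).$$

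Fix $\varepsilon>0$. By Step 2 and $\vartheta_m/\kappa_m\to0$, the last bracket is eventually at most $\varepsilon/2$. From then on,

$$a_{m+1}-\varepsilon\le\Big(1-\frac{\kappa_m}2\Big)(a_m-\varepsilon).$$

Since $\sum_m\kappa_m=\infty$, the products of the factors $1-\kappa_m/2$ tend to $0$, and so $\limsup_m a_m\le\varepsilon$. Thus $a_m\to0$, and $x_m\to z$ by (2.1). $\square$

**Remark 3.4.** Steps 1 and 2 do not depend on how $y_m$ is formed. As a by-product, Theorem 3.3 remains true if (3.1) is replaced by $0\le\tau_m\le\varpi_m\le1/2$, with no sequence $\{\vartheta_m\}$ at all. The following argument, a two-step analogue of the lemma of Chbani and Riahi [4], then replaces Step 3.

Averaging (2.2) as in Step 1 gives

$$B(z,y_m)\le(1-\varpi_m)a_m+(\varpi_m-\tau_m)a_{m-1}+\tau_ma_{m-2}.$$

Fix $\varepsilon>0$, and put $d_m=\max\{a_m-\varepsilon,0\}$ and $M_m=\max\{d_m,d_{m-1},d_{m-2}\}$. For large $m$, (3.6) and Step 2 give $d_{m+1}\le(1-\kappa_m)(d_m+M_m)/2$. Hence $M_m$ is eventually nonincreasing, and successively

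$$d_{m+1}\le(1-\kappa_m)M_m,\qquad d_{m+2}\le(1-\kappa_m/2)M_m,\qquad d_{m+3}\le(1-\kappa_m/4)M_m .$$

So $M_{m+3}\le(1-\kappa_m/4)M_m$. The series $\sum\kappa_m$ diverges on some residue class modulo $3$. Therefore $M_m\to0$, and $\limsup_m a_m\le\varepsilon$ as before.

## 4. Main Results: TWO-STEP INERTIAL BREGMAN PROJECTION ADAPTIVE ITERATIVE ALGORITHM

We now turn to the stepsizes that can be computed without knowing $\|A\|$.

**Algorithm 4.1** ([8]). Fix $\rho\in(0,2)$ and put $\sigma_1=+\infty$. Run Algorithm 3.1 with

$$\sigma_m=\begin{cases}\min\Big\{\dfrac{\rho\alpha\|r_m\|^2}{\|A^*r_m\|^2},\ \sigma_{m-1}\Big\},& r_m\ne0,\\[6pt] \varpi,& r_m=0,\end{cases}\qquad m\ge2. \tag{4.1}$$

This is rule (4.3) of [8]. The set printed there as $Q_m$ is $Q$, as in the proofs of that paper. The convention $\sigma_1=+\infty$ reproduces the value of $\sigma_2$ given there whenever that value is defined.

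**Lemma 4.2.** *Under (A1)–(A3), the stepsizes (4.1) are well defined, satisfy (3.4), and are at least $\min\{\varpi,\rho\alpha/\|A\|^2\}>0$.*

*Proof.* If $r_m\ne0$, then $A^*r_m\neq0$ by (2.4), and the quotient in (4.1) is at least $\rho\alpha/\|A\|^2$. The lower bound follows by induction. Inequality (3.4) holds by (4.1) if $r_m\ne0$, and both of its sides vanish if $r_m=0$. $\square$

**Theorem 4.3.** *Under (A1)–(A3), the sequence $\{x_m\}$ generated by Algorithm 4.1 converges strongly to $\Pi^e_\Theta(x_1)$.*

*Proof.* By Lemma 4.2, Theorem 3.3 applies. $\square$

**Remark 4.4.** The stepsizes (4.1) may increase at an index where $r_m=0$. This is harmless, since the proof does not use monotonicity of $\{\sigma_m\}$. The choice $\tau_m\equiv0$ is allowed in (3.1), so Theorems 3.3 and 4.3 also cover one-step inertia.
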